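# How Far from the Source Does a Flock Stop? Sharp Offsets in Non-Quadratic Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study flocks of identical vehicles driven by the gradient of a strongly convex field and by interaction forces that sum to zero. In a quadratic field, the center of mass of such a flock moves like a single vehicle. We ask what remains of this in other fields. The rate certified for one vehicle by Zames-Falb $\alpha$-integral quadratic constraints (IQCs) carries over if the formation settles fast enough, but the limit need not be the source. For every formation in dimension $d\ge2$, the worst-case offset is $\sqrt{\kappa\mathcal R_*}+O(1)$, where $\kappa$ is the condition number and $\mathcal R_*$ is the optimal revenue of a monopolist whose buyers are the vehicles. This revenue lies between one eighth and one quarter of the transverse variance of the formation, and both constants are sharp. Under a minimum-spacing constraint, a densely packed ball is asymptotically the best formation, and we compute its offset. Finally, one explicit field imposes an error of the same order on every protocol that keeps the flock from falling into single file.

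## I. Introduction

Vehicles sent to locate the source of a spill must keep apart while each of them follows the local gradient. Datar and Werner [1] use IQCs to certify a convergence rate for a single vehicle in all strongly convex fields with given curvature bounds. They transfer the certificate to flocks by averaging. The interaction forces cancel, and if the field is quadratic, the mean gradient equals the gradient at the center of mass (COM). Their result for one vehicle therefore covers the whole class of fields, while their result for a flock covers only the quadratic ones.

We ask where the COM goes in the remaining fields, and whether a good formation or protocol can keep it near the source. On a line, a flock at rest always has the source between its outermost vehicles. In two or more dimensions, the whole flock can stop at a distance of order $\sqrt\kappa$ times its own size. This happens in a valley that narrows towards the source, because the walls push every off-axis vehicle backwards. Finding the worst valley turns out to be a pricing problem, which gives the exact leading constant for every formation and lets us optimize over formations.

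### Related Work

The flocking model originates in [2]. The exponential IQCs of [1] build on [3], [4], [5], and [6] extends the rate analysis to networks with formation and flocking interactions. In [7] and [8], the formation geometry is used to control the error of gradients estimated from field values. Here all gradients are exact, and the offset comes from averaging them.

The closest results concern the minimizer of a sum of strongly convex functions whose individual minimizers are known [9], [10], [11]. Hendrickx and Rabbat [10] prove an upper bound of order $\sqrt\kappa$. Zamani, Glineur and Hendrickx [11] describe the set of possible minimizers exactly. In these works the summands are unrelated, which amounts to giving each vehicle its own field. For a flock they are translates of one function, so [10] and [11] supply upper bounds only. We determine the leading constant for a common field, which can be smaller by a factor arbitrarily close to $\sqrt2$ but never by more.

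Our pricing functional is that of Mussa and Rosen [12] and Rochet and Choné [13], with two additional constraints. We borrow integration along rays from this literature [14]. We are not aware of an earlier link between this functional and source seeking. The optimality of the ball uses the determinant-trace argument familiar from the transport proof of the isoperimetric inequality [15], [16], [17].

### Outline

Sections II and III give the notation and the problem. Section IV contains the main results, and Section V extends the lower bound to flocks that rotate and deform. Section VI evaluates the constants and Section VII concludes. Proofs are collected in the appendix.

## II. Notation

The Euclidean norm is $|\cdot|$, and we write $Q(x)=\frac12|x|^2$ and $t_+=\max\{t,0\}$. For $0<m<L$, let $\mathcal S(m,L)$ be the set of $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. We put $\kappa=L/m$ and $k=\kappa-1$. Let $\mathcal C$ be the set of convex functions with 1-Lipschitz gradient on the Euclidean space at hand.

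For a closed proper convex function $\psi$, the conjugate is $\psi^*$, and $\operatorname{prox}_\psi(x)$ is the unique $p$ with $x-p\in\partial\psi(p)$. The projection onto a closed convex set $K$ is $P_K$. For a unit vector $a$, the orthogonal projection onto $a^\perp$ is $\pi_a$. The ball of radius $\varrho$ about the origin is $B_\varrho$.

## III. Problem Setup

Consider $N$ identical vehicles with positions $y_i\in\mathbb R^d$ and dynamics

$$
\dot\eta_i=A_G\eta_i+B_Gu_i,\qquad y_i=C_G\eta_i,\qquad u_i=\nabla f(y_i)+v_i,\qquad \sum_{i=1}^Nv_i=0. \tag{1}
$$

The interactions $v_i$ are locally square-integrable and otherwise arbitrary. They include the potential and velocity-alignment forces in [1]. The averages $\eta_c,u_c,y_c$ obey the linear equations of one vehicle, with $u_c=\frac1N\sum_i\nabla f(y_i)$.

**Assumption 1:** Let $d\ge2$, and let $f\in\mathcal S(m,L)$ have minimizer $y_*$, called the source. For every $\bar y$ there is a state $\bar\eta$ with $A_G\bar\eta=0$ and $C_G\bar\eta=\bar y$.

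### A. Formations and rest points

A *formation* is a list $z_1,\dots,z_N$ of positions relative to the COM. We identify it with the random vector $z$ that takes each value with probability $1/N$. To include limiting shapes, we also call any bounded random vector with mean zero a formation. With $\Sigma=\mathbb E\,zz^T$, define

$$
r=\operatorname{ess\,sup}|z|,\qquad \sigma^2=\operatorname{tr}\Sigma,\qquad \sigma_\perp^2=\max_{|a|=1}\mathbb E|\pi_az|^2=\sigma^2-\lambda_{\min}(\Sigma).
$$

The *rest point* $y_z$ is the unique solution of $\mathbb E\,\nabla f(y_z+z)=0$. It is the position of the COM at which the net forcing vanishes. Our object is the worst-case offset

$$
\Delta(z,\kappa)=\sup_{f\in\mathcal S(m,L)}|y_z-y_*|. \tag{2}
$$

Quadratic fields have $y_z=y_*$. In general, [11, Theorem 4.1] gives

$$
(\kappa+1)|y_z-y_*|\le(\kappa-1)\,\mathbb E|y_z+z-y_*|,
\qquad\text{and hence}\qquad \Delta\le\frac{\kappa-1}{2\sqrt\kappa}\,\sigma. \tag{3}
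$$

*Remark 1:* The configuration $y_i=y_z+z_i$ is an equilibrium of (1) for the constant interactions $v_i=-\nabla f(y_i)$. It is also the limit of the equilibria for the springs $v_i=k_s(y_i-y_c-z_i)$ as $k_s\to\infty$. In (2) the shape and orientation are given. Flocks that can change them are treated in Section V.

### B. The single-vehicle certificate

Fix $\alpha>0$ and a kernel $h\ge0$ with $\int_{\mathbb R}h\le H$. For a vehicle with input $u$ and output $y$, and a point $\bar y$, let $p=u-m(y-\bar y)$, $q=L(y-\bar y)-u$ and

$$
I_t=H\int_0^te^{2\alpha s}p(s)^Tq(s)\,ds-\int_0^t\!\!\int_0^th(s-s')\,e^{2\alpha\min\{s,s'\}}p(s)^Tq(s')\,ds'\,ds .
$$

**Assumption 2:** There are $c_1,c_2>0$ such that, for all inputs, initial states, pairs $(\bar y,\bar\eta)$ as in Assumption 1, and $t\ge0$,

$$
c_1e^{2\alpha t}|y(t)-\bar y|^2+I_t\le c_2|\eta(0)-\bar\eta|^2. \tag{4}
$$

Inequality (4) is obtained by integrating the matrix inequality of [1] along a trajectory. We need it only in Theorem 1.

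## IV. Theory

We first show that the same certificate governs the motion of the COM towards the rest point.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix a formation $z_1,\dots,z_N$, let $\eta_z$ be an equilibrium state for $y_z$, and put $\varepsilon^2=\frac1N\sum_i|y_i-y_c-z_i|^2$. Every trajectory of (1) satisfies*

$$
c_1|y_c(t)-y_z|^2\le c_2e^{-2\alpha t}|\eta_c(0)-\eta_z|^2+\frac H2(L-m)^2\int_0^te^{-2\alpha(t-s)}\varepsilon(s)^2\,ds .
$$

*In particular, $y_c\to y_z$ if $\varepsilon\to0$. The convergence has rate $\alpha$ if $e^{\alpha t}\varepsilon(t)$ is square-integrable.*

*Proof:* See Appendix.

*Remark 2:* The proof also applies to linear parameter varying vehicles with a common schedule. The extra term is an IQC counterpart of the error for gradients evaluated at shifted points in [18]. As in [1], whether the formation settles is a separate question.

We now locate $y_z$. Let $w$ be a bounded random vector with mean zero in a Euclidean space $E$. A *tariff* is a convex function $T:E\to\mathbb R$ with $T(0)=0$. A buyer of type $w$ maximizes $w^Tp-Q(p)-T(p)$, and so purchases $p=\operatorname{prox}_T(w)$. The tariff is *balanced* if $\mathbb E\,p=0$. Define the optimal revenues

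$$
\mathcal R(w)=\sup_{T\text{ balanced}}\mathbb E\,T(\operatorname{prox}_Tw),\qquad \mathcal R_*(z)=\sup_{|a|=1}\mathcal R(\pi_az), \tag{5}
$$

where $\pi_az$ is regarded as a vector in $E=a^\perp$. The next theorem is the main result.

**Theorem 2.** *For every formation with $\sigma>0$,*

$$
\Delta(z,\kappa)=\sqrt{\kappa\,\mathcal R_*(z)}+O(1)\qquad(\kappa\to\infty),
$$

*where the implied constant depends only on $z$. Moreover, for every $\kappa>1$,*

$$
\Delta(z,\kappa)\le\sqrt{(\kappa-1)\mathcal R_*}+r+\frac{r^3}{2\mathcal R_*}. \tag{6}
$$

*Proof:* See Appendix.

In this correspondence, $a$ is the axis of the valley and the type of a vehicle is its transverse position. Its purchase is the transverse force exerted by the walls. Its payment is their backward push multiplied by the distance to the source. Convexity and smoothness of the field say that no buyer prefers the deal of another buyer. The source provides the option of buying nothing.

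*Remark 3:* For $N$ vehicles, $\mathcal R(w)$ is the value of the convex program

$$
\max_{U_i,p_i}\ \frac1N\sum_i\big(w_i^Tp_i-U_i-Q(p_i)\big)
$$

subject to $\sum_ip_i=0$, $U_i\ge Q(p_i)$ and $U_i\ge U_j+p_j^T(w_i-w_j)+Q(p_i-p_j)$ for all $i,j$. To see this, call the $i$th summand $T_i$. The inequalities say that $\max_i\,[T_i+(w_i-p_i)^T(x-p_i)]$ equals $T_j$ at $x=p_j$ and is nonpositive at $x=0$. Raising this function so that it vanishes at $0$ gives a tariff. The pairwise constraints are the interpolation inequalities of [19].

At a given transverse variance, the shape of the formation changes the leading term by at most a factor $\sqrt2$.

**Theorem 3.** *Every formation satisfies*

$$
\tfrac18\sigma_\perp^2\le\mathcal R_*(z)\le\tfrac14\sigma_\perp^2 .
$$

*In each dimension $d\ge2$, neither constant can be improved, even among finite formations.*

*Proof:* See Appendix.

The upper constant is what the first inequality in (3) yields as $\kappa\to\infty$. For many symmetric formations the revenue is explicit.

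**Lemma 4.** *Let the law of $w$ be invariant under orthogonal maps of $E$. Suppose that $X=|w|$ has a density and that $\mathbb E[X-t\mid X>t]$ is nonincreasing in $t$. Then*

$$
\mathcal R(w)=\max_{c\ge0}\,c\,\mathbb E(X-c)_+ .
$$

*Proof:* See Appendix.

The monotonicity hypothesis holds whenever the hazard rate of $X$ is nondecreasing, in particular for log-concave or nondecreasing densities [20]. If $b$ is uniform on $B_1\subset\mathbb R^d$, then $|\pi_ab|$ has a log-concave density proportional to $t^{d-2}\sqrt{1-t^2}$. Therefore

$$
\mathcal R_*(b)=\gamma_d^2,\qquad \gamma_d:=\Big(\max_{c\ge0}\,c\,\mathbb E(|\pi_ab|-c)_+\Big)^{1/2}. \tag{7}
$$

A flock cannot shrink its offset by contracting indefinitely, since it has to avoid collisions. Let $\Delta_N(\kappa)$ be the infimum of $\Delta(z,\kappa)$ over formations of $N$ vehicles with pairwise distances at least $\delta$. Let $\vartheta_d$ be the optimal sphere-packing density. Thus the largest number of $\delta$-separated points in a ball of radius $t$ is $(1+o(1))\vartheta_d(2t/\delta)^d$ as $t/\delta\to\infty$. Put $r_N=\frac\delta2(N/\vartheta_d)^{1/d}$.

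**Theorem 5.** *As $\min\{N,\kappa\}\to\infty$,*

$$
\Delta_N(\kappa)=(\gamma_d+o(1))\,r_N\sqrt\kappa .
$$

*This asymptotic value is attained by any $\delta$-separated formations contained in balls of radius $(1+o(1))r_N$. For such a formation, a single field produces an offset of this size in every orientation.*

*Proof:* See Appendix.

## V. Extension to Rotating and Deforming Flocks

A flock with distance-based interactions may turn to fit into a valley, change its shape, or never settle. Define its *width* as the root-mean-square distance of the vehicles from the best-fitting line, that is, $(\sigma^2-\lambda_{\max}(\Sigma))^{1/2}$.

We assume that some matrix $W$ satisfies

$$
WA_G=0,\qquad WB_G=I. \tag{8}
$$

This holds for the control architecture of [1]. There the reference obeys $\dot r_{\rm pos}=r_{\rm vel}$ and $\dot r_{\rm vel}=-k_dr_{\rm vel}-k_pu$, so we can take $W\eta=-(r_{\rm vel}+k_dr_{\rm pos})/k_p$.

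**Theorem 6.** *Let $\omega>0$ and $0<D<\omega\sqrt{(\kappa-1)/8}$. There is a field $f\in\mathcal S(m,L)$, depending only on $d,m,L,D$, with the following property. Take any $N$, any vehicle satisfying (8), and any bounded trajectory of (1) whose width is eventually at least $\omega$. Then at arbitrarily late times some vehicle is farther than $D$ from the source. The factor $1/8$ cannot be increased.*

*Proof:* See Appendix.

*Remark 4:* Single file does avoid the obstruction. Place a rigid collinear formation of length $\ell>0$, free to rotate, so as to minimize $\sum_if(y_i)$. The vehicle with the lowest field value is then within $\ell$ of the source, for every $\kappa$. Otherwise the formation could be laid on the segment between that vehicle and the source, which would lower the sum.

## VI. Numerical Results

### A. Leading constants

The table lists $\lim_{\kappa\to\infty}\Delta/(r\sqrt\kappa)$ together with the bounds from Theorem 3.

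| Formation | Lower bound | Limit | Upper bound |
|---|---|---|---|
| Two vehicles, or a ring in $\mathbb R^3$ | 0.354 | 0.500 | 0.500 |
| Regular triangle, square or hexagon in $\mathbb R^2$ | 0.250 | 0.354 | 0.354 |
| Uniform ring in $\mathbb R^2$ | 0.250 | 0.340 | 0.354 |
| Uniform disc in $\mathbb R^2$ | 0.177 | 0.233 | 0.250 |
| Uniform ball in $\mathbb R^3$ | 0.224 | 0.302 | 0.316 |

In the first two rows, take the axis normal to the formation or through a vertex, respectively. Then $|w|$ has only one nonzero value $w_0$, and the tariff $\frac12w_0|p|$ attains the upper bound.

The last three rows follow from Lemma 4. With $c=r\cos\theta$, the optimality conditions are, in order,

$$
\tan\theta=2\theta,\qquad \sin^3\theta=3\cos\theta\,(\theta-\sin\theta\cos\theta),\qquad 10\sin^3\theta\cos\theta=3(\theta-\sin\theta\cos\theta).
$$

Their roots are approximately $1.166$, $1.273$ and $1.235$.

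Since $\vartheta_2=\pi/\sqrt{12}$ and $\vartheta_3=\pi/\sqrt{18}$ [21], the best offsets in Theorem 5 are asymptotically $0.122\,\delta\sqrt{\kappa N}$ in the plane and $0.167\,\delta\sqrt\kappa\,N^{1/3}$ in space.

### B. A moderately conditioned example

Take a regular polygon of radius $r$ in $\mathbb R^3$, normal to $a$. Place it in the field (10) generated by the cone (13) with $\tau=\kappa^{-1/2}$. The rest point is $-Da$, where $D=k\tau(r-\tau D)/(1+\tau^2)$. This gives $D=(\kappa-1)r/(2\sqrt\kappa)$, which is equality in (3). At $\kappa=8$, a value for which [1] certifies its quadrotor, the COM already rests $1.24\,r$ from the source.

## VII. Conclusions and Future Work

In non-quadratic fields, a flock whose formation settles fast enough inherits the certified rate of a single vehicle but can miss the source. We identified the leading term of the worst-case offset for every formation, found an asymptotically best collision-free formation, and showed that no protocol of positive width avoids an error of this order.

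Three questions remain open. The first is the exact value of $\Delta$ at finite $\kappa$ for general formations. The second is the best formation when equilibria must also balance torques, as they do under distance-based interactions. The third is the sharp error bound for a given vehicle when the formation never settles.

## Appendix

### A. Auxiliary results

We use two standard facts [22], [19]. First, every $g\in\mathcal C$ satisfies

$$
g(y)\ge g(x)+\nabla g(x)^T(y-x)+Q\big(\nabla g(y)-\nabla g(x)\big). \tag{9}
$$

Adding two copies of (9) gives cocoercivity, $|\nabla g(y)-\nabla g(x)|^2\le(\nabla g(y)-\nabla g(x))^T(y-x)$.

Second, $g\in\mathcal C$ if and only if $g=(\psi+Q)^*$ for a closed proper convex $\psi$. In that case $\nabla g=\operatorname{prox}_\psi$ and $Q-g=(\psi^*+Q)^*\in\mathcal C$.

Taking for $\psi$ the indicator of a closed convex set $K\ni0$ gives a field $f_K=Q+kg\in\mathcal S(1,\kappa)$ with source $0$ and

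$$
\nabla f_K(y)=y+kP_K(y). \tag{10}
$$

For $U=(T+Q)^*\in\mathcal C$, define

$$
J_w(U)=\mathbb E\big[w^T\nabla U(w)-U(w)-Q(\nabla U(w))\big].
$$

By conjugacy, $J_w(U)=\mathbb E\,T(\operatorname{prox}_Tw)$ and $\inf U=-T(0)$.

**Lemma 7.** *Let $w,\tilde w$ have mean zero and norm at most $r$.*

1. *For each nonnegative $U\in\mathcal C$, some $2r$-Lipschitz tariff is balanced for $w$ and has revenue at least $J_w(U)-2r|\mathbb E\nabla U(w)|$.*
2. *The supremum defining $\mathcal R(w)$ may be restricted to $2r$-Lipschitz tariffs.*
3. *$|\mathcal R(w)-\mathcal R(\tilde w)|\le4r\,\mathbb E|w-\tilde w|$.*

*Proof:* Write $U=(T+Q)^*$, so that $T(0)\le0$. Put $p=\nabla U(w)$, $q=w-p\in\partial T(p)$ and $\bar p=\mathbb Ep$. Since $w\mapsto q$ is 1-Lipschitz, $|q+\bar p|=|q-\mathbb Eq|\le2r$.

Let $T_0(x)$ be the supremum of $T(p)+q^T(x-p)$ over the support of $w$. Then $T_0$ is finite and $T_0\le T$. At each purchase $p$ we have $T_0(p)=T(p)$ and $q\in\partial T_0(p)$. The function

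$$
T_1(x)=T_0(x+\bar p)-T_0(\bar p)+\bar p^Tx
$$

is therefore a $2r$-Lipschitz tariff with $\operatorname{prox}_{T_1}w=p-\bar p$. It is balanced and has revenue $J_w(U)-T_0(\bar p)$. From $T_1(-\bar p)\ge-2r|\bar p|$ we get $T_0(\bar p)\le T_0(0)+2r|\bar p|\le2r|\bar p|$. This proves item 1, and item 2 is the case $\bar p=0$.

For item 3, take a $2r$-Lipschitz tariff balanced for $w$ and offer it to $\tilde w$. Its revenue changes by at most $2r\,\mathbb E|w-\tilde w|$, and the mean purchase has norm at most $\mathbb E|w-\tilde w|$. Apply item 1 to $\tilde w$, and then exchange $w$ and $\tilde w$. ∎

**Lemma 8.** *Let $b$ be uniform on $B_\varrho$, and let $\tilde z$ be bounded with density at most $1/\operatorname{vol}B_\varrho$. For $\tau,c\ge0$ put*

$$
\Phi_a(y)=(|\pi_ay|+\tau a^Ty-c)_+ .
$$

*There is a unit vector $a$ such that $\mathbb E\Phi_a(\tilde z-s)\ge\mathbb E\Phi_a(b)$ for all $s\perp a$.*

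*Proof:* By Brenier's theorem [15], we may take $\tilde z=\nabla\varphi(b)$ with $\varphi$ convex. By [16, Theorem 4.4], the determinant of the Alexandrov Hessian of $\varphi$ equals almost everywhere the density of $b$ divided by the density of $\tilde z$ at the image point. It is thus at least $1$, so the trace is at least $d$.

The singular part of the distributional Laplacian of a convex function is nonnegative. Hence $\varphi-Q$ is subharmonic, and its spherical means are nondecreasing. Differentiating them gives

$$
\mathbb E\big[b^T(\tilde z-b)\,\big|\,|b|\big]\ge0. \tag{11}
$$

By symmetry, $\mathbb E\nabla\Phi_a(b)$ is parallel to $a$. Convexity of $\Phi_a$ then gives, for all $s\perp a$,

$$
\mathbb E\Phi_a(\tilde z-s)\ge\mathbb E\Phi_a(b)+\mathbb E\big[\nabla\Phi_a(b)^T(\tilde z-b)\big].
$$

The average of $\Phi_a$ over unit vectors $a$ is convex and radial. Its gradient at $b$ is therefore $\lambda(|b|)\,b$ with $\lambda\ge0$. By (11), the last term above has nonnegative average over $a$, so it is nonnegative for some $a$. ∎

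### B. Proofs

**Proof of Theorem 1.** Let

$$
g_i(x)=\frac{f(y_z+z_i+x)-f(y_z+z_i)-mQ(x)}{L-m}\in\mathcal C .
$$

Their mean $g$ satisfies $g(0)=0$ and $\nabla g(0)=0$. Write $g=(\psi+Q)^*$ and $\phi=\psi^*$. Both $g$ and $Q-g$ have minimum zero, so $\psi(0)=\phi(0)=0$. Since $\psi$ and $\phi$ are conjugate, both are nonnegative.

Put $x_i=y_i-y_z-z_i$, $p_i=\nabla g_i(x_i)$ and $q_i=x_i-p_i$, and denote means by bars. The signals $p,q$ of the averaged vehicle, taken about $y_z$, are $(L-m)\bar p$ and $(L-m)\bar q$. Fenchel's equality gives

$$
g_i^*(p_i)+(Q-g_i)^*(q_i)=Q(x_i).
$$

A supremum of a mean is at most the mean of the suprema. Hence

$$
g^*(\bar p)+(Q-g)^*(\bar q)\le\frac1N\sum_iQ(x_i)=Q(\bar p+\bar q)+\tfrac12\varepsilon^2,
$$

that is, $\psi(\bar p)+\phi(\bar q)\le\bar p^T\bar q+\frac12\varepsilon^2$.

By the Fenchel-Young inequality and nonnegativity,

$$
e^{2\alpha\min\{s,s'\}}\bar p(s)^T\bar q(s')\le e^{2\alpha s}\psi(\bar p(s))+e^{2\alpha s'}\phi(\bar q(s')).
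$$

Multiply by $h(s-s')$ and integrate over $[0,t]^2$. The result is at most $H\int_0^te^{2\alpha s}(\psi(\bar p)+\phi(\bar q))\,ds$. Therefore

$$
I_t\ge-\frac H2(L-m)^2\int_0^te^{2\alpha s}\varepsilon(s)^2\,ds .
$$

Inserting this into (4) for the averaged vehicle completes the proof. ∎

Multiplying a field by a positive constant moves neither its source nor its rest points. In Theorems 2 and 5 we therefore take $m=1$.

**Proof of Theorem 2.** The tariff $Q$ is balanced and earns $\frac18\mathbb E|w|^2$. Since $d\ge2$ and $\sigma>0$, it follows that $\mathcal R_*>0$.

*Upper bound.* Put the source at $0$ with $f(0)=0$. Then $f=Q+kg$ with $g\in\mathcal C$ and $g\ge g(0)=0$. Write $y_z=-Da$ with $|a|=1$, and $z=w+\zeta a$ with $w\perp a$. We may assume $x:=D-r>0$. Let

$$
p=\nabla g(z-Da),\qquad \hat p=\nabla g(w-xa).
$$

The rest condition reads $\mathbb Ep=(D/k)a$. The two arguments of $\nabla g$ differ by $(r-\zeta)a$, where $r-\zeta\ge0$. Cocoercivity gives

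$$
|\hat p-p|^2\le(r-\zeta)\,a^T(\hat p-p).
$$

Thus $a^T(\hat p-p)\ge0$. Denote its mean by $\chi$. By Cauchy-Schwarz,

$$
|\pi_a\mathbb E\hat p|\le\mathbb E|\hat p-p|\le\sqrt{r\chi}.
$$

On $a^\perp$, the function $U(v)=g(v-xa)$ is nonnegative and belongs to $\mathcal C$, and $\nabla U(w)=\pi_a\hat p$. Inequality (9), from the point $w-xa$ to the source, gives

$$
x\,a^T\hat p\le w^T\nabla U(w)-U(w)-Q(\nabla U(w)).
$$

Taking means and using Lemma 7, we obtain

$$
x(D/k+\chi)\le J_w(U)\le\mathcal R_*+2r\sqrt{r\chi}.
$$

Since $2r\sqrt{r\chi}-x\chi\le r^3/x$ and $x\le D$, this implies $x^2\le k(\mathcal R_*+r^3/x)$. If $x>\sqrt{k\mathcal R_*}$, then

$$
x\le\sqrt{k\mathcal R_*}\Big(1+\frac{r^3}{2x\mathcal R_*}\Big)\le\sqrt{k\mathcal R_*}+\frac{r^3}{2\mathcal R_*}.
$$

In either case (6) follows.

*Lower bound.* Let $k$ be large. All implied constants below depend only on $z$. By Lemma 7, choose $a$ and a $2r$-Lipschitz tariff $T$ that is balanced for $w=\pi_az$ and has revenue $R\ge\mathcal R_*-1/k$. Set

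$$
D=\sqrt{kR},\qquad K=\{v+ta:\ v\perp a,\ t\ge T(v)/D\}.
$$

For large $k$, the point $z-Da$ lies outside $K$. Its projection is therefore $p=v+(T(v)/D)a$ for some $v\perp a$, and

$$
z-Da-p=\theta(n-Da)\qquad\text{with }\theta>0,\ n\in\partial T(v).
$$

With $\zeta=a^Tz$, the components of this equation are

$$
w-v=\theta n,\qquad \theta=1-\zeta/D+T(v)/D^2 .
$$

We have $|n|\le2r$, $|v|\le r+2r\theta$ and $|T(v)|\le2r|v|$. It follows that $\theta=1+O(1/D)$, and so

$$
v=\operatorname{prox}_T\big(w+(1-\theta)n\big)=\operatorname{prox}_T(w)+O(1/D).
$$

Hence $\mathbb Ev=O(1/D)$ and $\mathbb ET(v)=R+O(1/D)$. The residual force $F=\mathbb E\nabla f_K(z-Da)=-Da+k\,\mathbb Ep$ thus satisfies

$$
\pi_aF=O(D),\qquad a^TF=O(1). \tag{12}
$$

The tilted field $f(y)=f_K(y)-F^Ty$ belongs to $\mathcal S(1,\kappa)$ and has rest point exactly $-Da$. We show that the tilt moves the source only by $O(1)$. Put $\lambda=F/\kappa$ and

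$$
y_*=\lambda+k(\lambda-P_K\lambda).
$$

This point lies on the ray from $P_K\lambda$ through $\lambda$, so $P_Ky_*=P_K\lambda$. Then $y_*+kP_Ky_*=F$, and $y_*$ is the source. By (12), $|\lambda|=O(1/D)$ and

$$
|\lambda-P_K\lambda|\le|T(\pi_a\lambda)|/D+|a^T\lambda|=O(1/k).
$$

Therefore $|y_*|=O(1)$ and $\Delta\ge D-O(1)=\sqrt{\kappa\mathcal R_*}-O(1)$. ∎

**Proof of Theorem 3.** The tariff $Q$ gives the lower bound, as noted above. For any tariff, $w-p\in\partial T(p)$ and $T(0)=0$ imply

$$
T(p)\le(w-p)^Tp\le\tfrac14|w|^2,
$$

which is the upper bound. Two vehicles attain it, with $a\perp z$ and $T(p)=\frac r2|p|$.

To show that $1/8$ is sharp, let $z=Xn$, where $n$ is uniform on the unit sphere and $X$ is independent of $n$. Let $X$ have density $2t^{-3}$ on $[1,M)$ and an atom of mass $M^{-2}$ at $M$. Fix $a$ and put $\nu=\pi_an$ and $w=X\nu$. For nonnegative $U\in\mathcal C$ and $p=\nabla U(w)$,

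$$
\mathbb EU(w)\ge\mathbb E[U(X\nu)-U(\nu)]=\mathbb E\int_1^M\nu^T\nabla U(t\nu)\,t^{-2}dt=\tfrac12\mathbb E[w^Tp;\,X<M].
$$

Maximizing pointwise over $p$ now gives

$$
J_w(U)\le\tfrac18\mathbb E[|w|^2;\,X<M]+\tfrac12\mathbb E[|w|^2;\,X=M]=\big(\tfrac14\log M+\tfrac12\big)\mathbb E|\nu|^2 .
$$

On the other hand, $\sigma_\perp^2=(2\log M+1)\,\mathbb E|\nu|^2$. So $\mathcal R_*/\sigma_\perp^2\to1/8$ as $M\to\infty$.

For fixed $M$, approximate $z$ in mean by uniformly bounded finite formations. Their covariances converge to that of $z$, and their revenues $\mathcal R_*$ converge by Lemma 7. ∎

**Proof of Lemma 4.** The tariff $c|p|$ is balanced and earns $c\,\mathbb E(X-c)_+$. It remains to bound $J_w(U)$ for nonnegative $U\in\mathcal C$.

Since $J_w$ is concave and invariant under orthogonal maps, averaging $U$ over these maps does not decrease it. We may thus assume that $U$ is radial. Its radial derivative $j$ satisfies $j(0)=0$ and $0\le j'\le1$, and

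$$
J_w(U)\le\tilde J(j):=\mathbb E\Big[Xj(X)-\tfrac12j(X)^2-\int_0^Xj\Big].
$$

Let $c$ maximize $t\,\mathbb E(X-t)_+$. Then $\mathbb E[X-c\mid X>c]=c$. Put $j_0(t)=(t-c)_+$, so that $\tilde J(j_0)=c\,\mathbb E(X-c)_+$. Concavity of $\tilde J$ and Fubini's theorem give

$$
\tilde J(j)-\tilde J(j_0)\le\int_0^\infty(j'-j_0')\,G\,dt,\qquad G(t)=\mathbb E[\min\{X,c\};\,X>t]-\mathbb E(X-t)_+ .
$$

Where $\Pr(X>t)>0$, we have

$$
G(t)\le\Pr(X>t)\big(c-\mathbb E[X-t\mid X>t]\big),
$$

with equality for $t\ge c$. Elsewhere $G=0$. Thus $G\le0$ for $t<c$, where $j'-j_0'\ge0$. Likewise $G\ge0$ for $t>c$, where $j'-j_0'\le0$. The integral is therefore nonpositive. ∎

**Proof of Theorem 5.** The offset scales linearly with the formation, so take $r_N=1$. Then $\delta\to0$ as $N\to\infty$. Let $\nu=\sqrt\delta$ and $\tilde z=z+\xi$, where $\xi$ is independent of $z$ and uniform on $B_\nu$.

A ball of radius $\nu$ contains at most $(1+o(1))N\nu^d$ vehicles. Hence $\tilde z$ has density at most $1/\operatorname{vol}B_\varrho$, where $\varrho\to1$ does not depend on the formation.

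*Lower bound.* Let $c$ be the maximizer in (7), let $b$ be uniform on $B_\varrho$, and set

$$
R=c\,\big(\mathbb E(|\pi_ab|-c)_+-2\nu\big),\qquad D=\sqrt{kR-c^2},\qquad \tau=c/D .
$$

These numbers do not depend on $a$ or on the formation, and $R\to\gamma_d^2$. For large $N$ and $\kappa$ we have $\tau\le1$, so $\Phi_a$ is 2-Lipschitz.

Choose $a$ by Lemma 8. Since $\mathbb E[a^Tb\mid\pi_ab]=0$, Jensen's inequality gives, for all $s\perp a$,

$$
\mathbb E\Phi_a(z-s)\ge\mathbb E\Phi_a(b)-2\nu\ge R/c .
$$

Use the field $f_K$ generated by the cone

$$
K=\{v+ta:\ v\perp a,\ t\ge\tau|v|\}. \tag{13}
$$

Its projection satisfies

$$
a^TP_K(y)\ge\frac{\tau}{1+\tau^2}\big(|\pi_ay|+\tau a^Ty\big)_+ .
$$

Outside $K$ this is an equality, by projection onto a boundary ray. Inside $K$ it follows from $a^Ty\ge\tau|\pi_ay|$.

Write the rest point as $y_z=-s-D'a$ with $s\perp a$. If $D'<D$, then $\tau D'<c$, and the rest condition yields

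$$
D'=k\,\mathbb E\,a^TP_K(y_z+z)\ge\frac{k\tau}{1+\tau^2}\,\mathbb E\Phi_a(z-s)\ge\frac{kRD}{D^2+c^2}=D .
$$

This is a contradiction. Hence $\Delta_N(\kappa)\ge D=(\gamma_d+o(1))\sqrt\kappa$.

*Attainment.* By the definition of $r_N$, there are $\delta$-separated formations inside balls of radius $1+o(1)$. Take any such formation, and let $z_0$ be the center of its ball. The vector $\tilde z-z_0$ lies in a ball of radius $1+o(1)$ about the origin and obeys the density bound above. Its law therefore tends in total variation to the uniform law on $B_1$.

With $b$ now uniform on $B_1$, we can couple so that $\mathbb E|z-z_0-b|\to0$. Taking means shows $z_0\to0$, so $\mathbb E|z-b|\to0$ and $r$ stays bounded. Lemma 7 and (7) give $\mathcal R_*(z)\to\gamma_d^2$. Then (6) gives $\Delta(z,\kappa)\le(\gamma_d+o(1))\sqrt\kappa$.

*Orientation.* The function $s\mapsto\mathbb E\Phi_a(b-s)$ is convex and even on $a^\perp$. For the formations just considered, it follows that

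$$
\mathbb E\Phi_a(Oz-s)\ge\mathbb E\Phi_a(b)-2\,\mathbb E|z-b|
$$

for every axis $a$, rotation $O$ and $s\perp a$. Repeat the lower-bound argument with a fixed axis and with $\mathbb E|z-b|$ in place of $\nu$. The resulting field works for all $O$. ∎

**Proof of Theorem 6.** Fix a unit vector $a$ and take $f=mf_K$, where

$$
K=\{v+ta:\ v\perp a,\ t\ge|v|^2/(2D)\}.
$$

Let $|y|\le D$ and $p=P_Ky$. Then $y-p=\lambda(\pi_ap/D-a)$ with $0\le\lambda\le|y-p|\le|y|\le D$. Thus $\pi_ay=(1+\lambda/D)\pi_ap$, and

$$
a^Tp\ge\frac{|\pi_ap|^2}{2D}\ge\frac{|\pi_ay|^2}{8D}.
$$

Suppose that from some time on all vehicles are within $D$ of the source and the width is at least $\omega$. Then $\frac1N\sum_i|\pi_ay_i|^2\ge\omega^2$. By (8) and (10),

$$
\frac{d}{dt}\,a^TW\eta_c=a^Tu_c\ge m\Big(\frac{k\omega^2}{8D}-D\Big)>0 .
$$

The lower bound is constant, which contradicts boundedness.

For sharpness, let $C>1/8$. The formations $Xn$ in the proof of Theorem 3 are isotropic, so their width equals $\sigma_\perp$. Hence some finite formation of width $\omega$ has $\mathcal R_*<C\omega^2$. In any field, the equilibrium of Remark 1 keeps all its vehicles within $\Delta+r$ of the source. By (6), this is less than $\omega\sqrt{C(\kappa-1)}$ for large $\kappa$. The statement therefore fails with $C$ in place of $1/8$. ∎
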